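# Total Variance Estimation in Averaged SGD: Consistency Before Mixing and the Exact Minimax Exponent in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the total variance $\operatorname{tr}V$, where $V$ is the asymptotic covariance of averaged stochastic gradient descent (SGD), from one trajectory and without Hessian access. In fixed dimension, Ni and Huo (2026) obtained the minimax rate $n^{-(1-\alpha)/2}$ for $V$. This rate is $\tau^{-1/2}$, where $\tau$ is the number of mixing times that the trajectory spans. We show that in their Gaussian quadratic model the total variance behaves very differently once the dimension $d$ is large. It can be estimated consistently if and only if $\tau\log d\to\infty$, so a vanishing fraction of one mixing time suffices. For $1/\log d\ll\tau\ll\log d$, the normalized minimax risk is $\exp\{-(1+o(1))\sqrt{(8/\pi)\tau\log d}\}$. For $\tau\asymp\log d$, it is a power of $d$ whose exponent is given by the semicircle law, and it reaches $d^{-1/2+o(1)}$ at $\tau=(\log d)/(2\pi)$. These constants are exact for constant step sizes, and for step sizes $t^{-\alpha}$ when $d$ is superpolynomial in $n$. For the latter steps, the threshold and the order of the exponent already hold for $d\gtrsim n^{10(2\alpha-1)}$. The lower bound covers every function of the trajectory. The upper bound is attained by a single-pass quadratic statistic.

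## 1. Introduction

For a strongly convex objective with minimizer $x^*$, the average $\bar x_n$ of the SGD iterates satisfies

$$
\sqrt n(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,V),\qquad V=H^{-1}SH^{-1},
$$

where $H$ is the Hessian and $S$ the gradient noise covariance (Ruppert, 1988; Polyak and Juditsky, 1992). The *total variance* $\operatorname{tr}V$ is the leading constant in the mean-squared error. It determines how many iterations a prescribed small error will cost.

When only the iterates are available, $H$ has to be inferred from their drift. Ni and Huo (2026) quantified this difficulty for step sizes $\eta_t=\eta_0t^{-\alpha}$. In fixed dimension they proved a lower bound of order $n^{-(1-\alpha)/2}$ for estimating $V$, and they proposed a trajectory-regression estimator with the same rate. If $\mu$ is the strong convexity constant, the mixing time near iteration $t$ is $1/(\mu\eta_t)$. The trajectory therefore spans

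$$
\tau=\mu\sum_{t<n}\eta_t\sim\frac{\mu\eta_0}{1-\alpha}\,n^{1-\alpha}
$$

mixing times, and their rate is $\tau^{-1/2}$. Their analysis of batch means requires many mixing times within each block. They leave the case of growing dimension open (their Remark 4.9).

We ask how far the rate and the mixing requirement can be improved for $\operatorname{tr}V$ when $d$ is large. The answer is expressed by the function

$$
\mathcal E(\tau,L)=L\cdot\frac2\pi\int_0^{\min\{1,\sqrt{2\pi\tau/L}\}}\sqrt{1-s^2}\,ds. \tag{1.1}
$$

**Contributions.** Let $\mathcal R$ be the minimax absolute error for $\mu^2\operatorname{tr}(V)/d\in[0,1]$ in the Gaussian quadratic model. Under the conditions of Theorem 5.5,

$$
\mathcal R=\exp\{-(1+o(1))\,\mathcal E(\tau,\log d)\}. \tag{1.2}
$$

For example, take $\eta_t=\eta_0t^{-\alpha}$, and let $\log n\ll\log d\ll n^{1-\alpha}$ and $1/\log d\ll\tau\ll\log d$. Then

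$$
\mathcal R=\exp\left\{-(1+o(1))\sqrt{\frac{8\mu\eta_0\log d}{\pi(1-\alpha)}}\;n^{(1-\alpha)/2}\right\}.
$$

The factor $n^{(1-\alpha)/2}$ of the fixed-dimensional theory now appears in the exponent. The results are as follows.

1. **Upper bound.** A weighted sum of squared norms and lag-one inner products of the iterates attains (1.2). This holds for every nonincreasing step-size schedule, with $S$ unknown (Theorem 4.4).
2. **Lower bound.** No function of the trajectory has a better exponent, even when $S=I$ is known (Theorems 5.4 and 5.5).
3. **Two thresholds.** Consistency begins at $\tau\asymp1/\log d$. The exponent saturates at $\tau=(\log d)/(2\pi)$.
4. **Unknown minimizer.** The consistency threshold is unchanged when $x^*$ is unknown and the initial error is of order one per coordinate (Proposition 5.7).

When $\alpha>1/2$ and $d$ is only polynomial in $n$, our two exponents differ by a constant factor. Remark 5.6 quantifies it.

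**Rate comparison.** Table 1 places (1.2) beside earlier Hessian-free rates.

*Table 1. The first four rows bound the operator-norm error, and hence the trace error, for a fixed problem. The last two give the minimax risk for the normalized trace.*

| Method | Rate | Regime | Reference |
|---|---|---|---|
| Batch means | $\tau^{-1/4}$ | $d$ fixed, $\tau\to\infty$ | Zhu et al. (2023) |
| Retuned batch means | $\tau^{-1/3}$ | $d$ fixed, $\tau\to\infty$ | Ni and Huo (2026) |
| Bias reduction | $\tau^{-1/2}\sqrt{\log n}$ | $d$ fixed, $\tau\to\infty$ | Wei et al. (2026) |
| Trajectory regression | $\tau^{-1/2}$ | $d$ fixed, $\tau\to\infty$ | Ni and Huo (2026) |
| **Any estimator** | bounded away from $0$ | $d\to\infty$, $\tau\lesssim1/\log d$ | Theorem 5.5 |
| **Extrapolation** | $e^{-(1+o(1))\mathcal E(\tau,\log d)}$ | $d\to\infty$, $1/\log d\ll\tau\lesssim\log d$ | Theorem 5.5 |

**Paper outline.** Section 2 states the model and Section 3 defines the estimator. Section 4 bounds its error. Section 5 proves the lower bound and identifies the minimax exponent. Sections 6 and 7 discuss earlier work and the meaning of the results, and Section 8 lists open questions.

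## 2. Setting and Assumptions

### 2.1 SGD on a Quadratic Objective

For $F(x)=\frac12(x-x^*)^\top H(x-x^*)$ on $\mathbb R^d$, $d\ge2$, we observe

$$
x_{t+1}=x_t-\eta_t\{H(x_t-x^*)+\zeta_t\},\qquad 0\le t<n.
$$

The schedule enters our bounds through

$$
T=\sum_{t<n}\eta_t,\qquad Q=\sum_{t<n}\eta_t^2,\qquad \tau=\mu T,\qquad \kappa=\frac{nQ}{T^2}\ge1 .
$$

Constant step sizes have $\kappa=1$. The *polynomial schedule* is $\eta_t=\eta_0\max(t,1)^{-\alpha}$, with $\eta_0$ and $\alpha\in(1/2,1)$ fixed. It has $Q=O(1)$ and $\kappa\asymp n^{2\alpha-1}$.

We write $\Phi_{s,t}(h)=\prod_{s\le j<t}(1-\eta_jh)$. For a signed measure $\Delta$, $\|\Delta\|$ is its total mass $|\Delta|(\mathbb R)$.

### 2.2 Assumptions

- **(A1) Curvature.** $\mu I\preceq H\preceq I$, where $\mu>0$ is known.
- **(A2) Gaussian noise.** The $\zeta_t$ are independent $\mathcal N(0,S)$ vectors, and $S\preceq I$.
- **(A3) Step sizes.** The steps are known and deterministic, with $1\ge\eta_0\ge\dots\ge\eta_{n-1}>0$.
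- **(A4) Initialization.** $x_0=x^*=0$.
- **(A5) Asymptotic regime.** As $n\to\infty$, we have $d\to\infty$, $\log d=o(T)$ and $\tau=O(\log d)$. Here $d$, $\mu$ and the schedule may depend on $n$.

With $S=I$, this is the model of Theorem 5.3 in Ni and Huo (2026). Assumption (A5) forces $\mu\to0$, so the problems are ill-conditioned. We therefore use the stability condition $\eta_0\le1$ in place of their standing condition $\eta_0>1/(2\mu)$. Assumption (A4) is relaxed in Section 5.6.

By (A3), $Q\le\min(T,T^2)$, and $0\le\Phi_{s,t}\le1$ on $[0,1]$.

### 2.3 Goal

The largest possible value of $\operatorname{tr}V$ is $d/\mu^2$. We measure error on this scale:

$$
\theta=\frac{\mu^2}{d}\operatorname{tr}V,\qquad
\mathcal R=\inf_{\hat\theta}\sup_{H,S}\mathbb E|\hat\theta-\theta| .
$$

The infimum is over all measurable functions of $(x_0,\dots,x_n)$, and the supremum is over (A1) and (A2).

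We will use a variational form of (1.1). For $u\ge1$, put

$$
W_{\nu,m}(u)=\nu\arcsin(1/u)+m\sqrt{u^2-1}.
$$

Its derivative is $(mu-\nu/u)/\sqrt{u^2-1}$, so it is minimized at $\max\{1,\sqrt{\nu/m}\}$. Substitution gives

$$
\mathcal E(\tau,L)=\min_{u\ge1}W_{L/\pi,\,2\tau}(u). \tag{2.1}
$$

Thus $\mathcal E$ is nondecreasing in each argument and homogeneous of degree one. It equals $L/2$ when $2\pi\tau\ge L$. Otherwise, by (1.1),

$$
\frac\pi4\sqrt{\frac{8\tau L}{\pi}}\le\mathcal E(\tau,L)\le\sqrt{\frac{8\tau L}{\pi}}, \tag{2.2}
$$

and the upper bound is asymptotically exact as $\tau/L\to0$.

## 3. The Extrapolation Estimator

**Spectral measure.** Let $(h_i,e_i)$ be orthonormal eigenpairs of $H$, and set

$$
\Lambda=\frac1d\sum_{i=1}^d(e_i^\top Se_i)\,\delta_{h_i},\qquad \vartheta(h)=\frac{\mu^2}{h^2}.
$$

Then $\|\Lambda\|\le1$ and $\theta=\int\vartheta\,d\Lambda$. The matrices $H$ and $S$ need not commute.

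**Trajectory statistics.** Define $Z_0,\dots,Z_{2n}$ by

$$
Z_{2t}=\frac{\|x_t\|^2}{dQ},\qquad Z_{2t+1}=\frac{\langle x_t,x_{t+1}\rangle}{dQ}.
$$

List each step size twice, $s_{2t}=s_{2t+1}=\eta_t$, and define polynomials by

$$
\gamma_0=0,\qquad \gamma_{j+1}(h)=(1-s_jh)\gamma_j(h)+s_j^2\,\mathbf 1\{j\text{ odd}\}. \tag{3.1}
$$

They satisfy $0\le\gamma_j\le Q$ on $[0,1]$. Projecting the SGD recursion on each $e_i$ gives $\mathbb EZ_j=Q^{-1}\int\gamma_j\,d\Lambda$.

**Estimator.** Let $c\in\mathbb R^{2n+1}$ minimize the convex, coercive function

$$
\sup_{\mu\le h\le1}\Big|\vartheta(h)-Q^{-1}\sum_jc_j\gamma_j(h)\Big|+d^{-1/2}\sum_j|c_j|. \tag{3.2}
$$

The *extrapolation estimator* is $\hat\theta=\sum_jc_jZ_j$.

**Remark 3.1 (Single-pass computation).** The weights depend only on $d$, $\mu$ and the schedule, including its length. Once they are tabulated, $\hat\theta$ needs $O(d)$ working memory and $O(d)$ operations per step.

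## 4. Error Analysis

We first reduce the risk to an extremal problem for signed measures. We then show that the moments (3.1) control the Laplace transform of such a measure up to time almost $2T$. Analytic continuation controls the transform beyond that time.

### 4.1 Bias, Variance and Duality

Call a signed measure $\Delta$ on $[\mu,1]$ *admissible* if

$$
\|\Delta\|\le1\qquad\text{and}\qquad\Big|\int\gamma_j\,d\Delta\Big|\le Qd^{-1/2}\quad\text{for }0\le j\le2n .
$$

**Lemma 4.1 (Duality).** *Under (A1)–(A4),*

$$
\mathbb E|\hat\theta-\theta|\le\sqrt2\,\sup\Big\{\int\vartheta\,d\Delta:\ \Delta\text{ admissible}\Big\}.
$$

*Proof.* The iterates are jointly Gaussian and centered, with $\operatorname{Cov}(x_t)\preceq QI$. Put $\Sigma_{st}=\mathbb E[x_sx_t^\top]$. Then

$$
\operatorname{Var}\langle x_s,x_t\rangle=\operatorname{tr}(\Sigma_{ss}\Sigma_{tt})+\operatorname{tr}(\Sigma_{st}^2)\le2dQ^2 .
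$$

Each $Z_j$ therefore has standard deviation at most $\sqrt{2/d}$. The bias of $\hat\theta$ is at most the first term of (3.2). So the risk is at most $\sqrt2$ times the minimum of (3.2), which equals

$$
\inf_c\sup_{\|\Delta\|\le1}\Big\{\int\vartheta\,d\Delta+\sum_j\Big(d^{-1/2}|c_j|-\frac{c_j}{Q}\int\gamma_j\,d\Delta\Big)\Big\}.
$$

The expression in braces is convex and continuous in $c$. It is affine and weak-$*$ continuous in $\Delta$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), we may exchange the infimum and the supremum. The infimum over $c$ is $\int\vartheta\,d\Delta$ if $\Delta$ is admissible, and $-\infty$ otherwise. ∎

### 4.2 From Discrete Moments to the Laplace Transform

Extrapolation amplifies errors by a power of $d$, so the usual approximation $1-\eta h\approx e^{-\eta h}$ is too crude. We use an exact identity instead. Write $(\mathcal If)(u)=\int_0^uf$.

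**Lemma 4.2 (Deconvolution).** *Assume (A3). Let $0<\delta<1/4$ and $\log d\le\delta^2T$. If $\Delta$ is admissible and $f(u)=\int e^{-2Tuh}\Delta(dh)$, then*

$$
|\mathcal I^5f(u)|\le Cd^{-1/2}\qquad\text{for }0\le u\le1-\delta,
$$

*where $C$ is an absolute constant.*

*Proof.* *Step 1: Exponential clocks.* Let $0=J_0<J_1<\dots<J_{2n}$ have independent exponential increments with $\mathbb E[J_{j+1}-J_j]=s_j$. Put $p_j(v)=\mathbb P(J_j\le v<J_{j+1})$. Then $p_j/s_j$ is the density of $J_{j+1}$, and

$$
p_j'=p_{j-1}/s_{j-1}-p_j/s_j,
$$

where the first term is absent for $j=0$. Define

$$
z_h(v)=\sum_{j<2n}p_j(v)\gamma_j(h),\qquad k(v)=\sum_{j\text{ odd}}s_jp_j(v),
$$

and let $q$ be the density of $J_{2n}$. By (3.1),

$$
z_h'=-hz_h+k-\gamma_{2n}(h)\,q,\qquad z_h(0)=0 .
$$

Solving this equation gives

$$
0\le\int_0^vk(v-y)e^{-hy}\,dy-z_h(v)\le Q\,\mathbb P(J_{2n}\le v). \tag{4.1}
$$

For $\lambda>0$,

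$$
\mathbb Ee^{-\lambda J_{2n}}=\prod_j(1+\lambda s_j)^{-1}\le e^{-2\lambda T+\lambda^2Q}.
$$

Markov's inequality with $\lambda=\delta T/Q$ bounds the probability in (4.1) by $e^{-\delta^2T^2/Q}\le d^{-1/2}$ whenever $v\le2(1-\delta)T$. Put $f_0(v)=f(v/(2T))$ and integrate (4.1) against $\Delta$. Admissibility gives

$$
|(k*f_0)(v)|\le2Qd^{-1/2},\qquad 0\le v\le2(1-\delta)T, \tag{4.2}
$$

where $*$ is convolution on $[0,\infty)$.

*Step 2: A lower bound on the transform of $k$.* The Laplace transform of $k$ is

$$
\hat k(\lambda)=\sum_{t<n}\eta_t^2\prod_{r\le t}(1+\eta_r\lambda)^{-2}.
$$

Fix $\lambda$ with $\operatorname{Re}\lambda>0$. Set $b_n=\eta_n=0$ and

$$
b_t=\frac{\lambda\eta_t^2+b_{t+1}}{(1+\eta_t\lambda)^2},\qquad D_t=\eta_t-|2b_t-\eta_t|.
$$

Then $b_0=\lambda\hat k(\lambda)$, $D_n=0$, and

$$
2b_t-\eta_t=\frac{2b_{t+1}-\eta_t-\eta_t^3\lambda^2}{(1+\eta_t\lambda)^2}.
$$

Since $\eta_t\ge\eta_{t+1}$, the triangle inequality gives $|2b_{t+1}-\eta_t|\le\eta_t-D_{t+1}$. Hence

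$$
D_t\ge\frac{2\eta_t^2\operatorname{Re}\lambda+D_{t+1}}{|1+\eta_t\lambda|^2}.
$$

Iterating this inequality and using $2|b_0|\ge D_0$, we obtain

$$
|\lambda\hat k(\lambda)|\ge\operatorname{Re}\lambda\sum_{t<n}\eta_t^2\prod_{r\le t}|1+\eta_r\lambda|^{-2}>0. \tag{4.3}
$$

Now let $\operatorname{Re}\lambda=1/T$. Then $|1+\eta_r\lambda|^2\le e^{2\eta_r/T}(1+\eta_r^2|\lambda|^2)$. By telescoping,

$$
\sum_{t<n}\eta_t^2\prod_{r\le t}(1+\eta_r^2|\lambda|^2)^{-1}
=\frac{1-\prod_{r<n}(1+\eta_r^2|\lambda|^2)^{-1}}{|\lambda|^2}
\ge\frac{Q}{1+Q|\lambda|^2}.
$$

Since $Q\le T^2$ and $T|\lambda|\ge1$, it follows that

$$
|\hat k(\lambda)|\ge\frac{Q}{2e^2(T|\lambda|)^3}\qquad\text{on the line }\operatorname{Re}\lambda=1/T. \tag{4.4}
$$

*Step 3: Inversion.* By (4.3), the rational function $(2T\lambda)^{-5}/\hat k(\lambda)$ has no poles in $\operatorname{Re}\lambda>0$. It is $O(|\lambda|^{-3})$ at infinity, so it is the Laplace transform of a continuous function $w$. Inverting along $\operatorname{Re}\lambda=1/T$ and using (4.4) gives, for $0\le v\le2T$,

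$$
|w(v)|\le\frac CQ\int_{\mathbb R}\frac{dy}{1+T^2y^2}=\frac{C\pi}{QT}.
$$

Finally,

$$
(w*k*f_0)(2Tu)=(2T)^{-5}(\mathcal I^5f_0)(2Tu)=\mathcal I^5f(u),
$$

so the claim follows from (4.2). ∎

### 4.3 Extrapolation Beyond the Observed Window

**Lemma 4.3 (Analytic continuation).** *Let $m\ge0$ and $\nu>0$. Let $g(u)=\int e^{-uh}\Gamma(dh)$, where $\Gamma$ is a signed measure on $[m,\infty)$ with $\|\Gamma\|\le1$. If $|g|\le e^{-\pi\nu/2}$ on $[0,1]$, then*

$$
|g(u)|\le e^{-W_{\nu,m}(u)}\qquad\text{for all }u\ge1.
$$

*Proof.* Extend $W=W_{\nu,m}$ to $\Omega=\{\operatorname{Re}u>0\}\setminus(0,1]$ by

$$
W(u)=\nu\arcsin(1/u)+mu\sqrt{1-u^{-2}},
$$

with principal branches. The real part of $\arcsin(1/u)$ lies in $[0,\pi/2]$. It tends to $0$ on the imaginary axis and to $\pi/2$ on the slit. The function $u\sqrt{1-u^{-2}}$ is purely imaginary on both parts of the boundary, and it differs from $u$ by a bounded function.

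Since $|g(u)|\le e^{-m\operatorname{Re}u}$, the analytic function $ge^W$ is bounded on $\Omega$. Its boundary values have modulus at most one, except possibly at $0$ and $\infty$. The maximum principle for bounded analytic functions allows finitely many exceptional boundary points. Hence $|ge^W|\le1$ on $\Omega$. ∎

### 4.4 Convergence Rate

**Theorem 4.4 (Upper bound).** *Assume (A1)–(A4). Let $0<\delta<1/4$ and $\log d\le\delta^2T$. Then*

$$
\mathbb E|\hat\theta-\theta|\le C_\delta\Big(e^{-(1-3\delta)\mathcal E(\tau,\log d)}+\tau^2d^{-1/2}\Big),
$$

*where $C_\delta$ depends only on $\delta$.*

*Proof.* Let $\Delta$ be admissible, and let $f$ be as in Lemma 4.2. Then

$$
\int\vartheta\,d\Delta=4\tau^2\int_0^\infty uf(u)\,du. \tag{4.5}
$$

*Step 1: Smoothing.* Fix a smooth probability density $B$ with compact support in $(0,\delta)$, and let $b$ be its mean. Put $\tilde f(u)=\int B(s)f(u+s)\,ds$. Five integrations by parts and Lemma 4.2 give $|\tilde f|\le C_\delta d^{-1/2}$ on $[0,1-2\delta]$, where we take $C_\delta\ge1$. Moreover,

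$$
\int_0^\infty uf(u)\,du-\int_0^\infty(u+b)\tilde f(u)\,du=\int_0^\infty\chi(v)f(v)\,dv,
$$

where

$$
\chi(v)=v-\int_0^v(v-s+b)B(s)\,ds .
$$

The function $\chi$ is smooth and vanishes for $v\ge\delta$. The primitives $\mathcal If,\dots,\mathcal I^5f$ vanish at $0$. Five integrations by parts therefore give $|\int\chi f|\le C_\delta d^{-1/2}$.

*Step 2: Extrapolation.* Apply Lemma 4.3 to $g(u)=\tilde f((1-2\delta)u)/C_\delta$, with $\nu=(\log d)/\pi$ and $m=2(1-2\delta)\tau$. Write $W=W_{\nu,m}$. After enlarging $C_\delta$,

$$
\Big|\int\vartheta\,d\Delta\Big|\le C_\delta\tau^2\Big(d^{-1/2}+\int_1^\infty ue^{-W(u)}du\Big).
$$

We have $W(u)\ge(1-\delta)\min W+\delta m\sqrt{u^2-1}$. The last integral is thus at most $(\delta m)^{-2}e^{-(1-\delta)\min W}$. By (2.1), $\min W\ge(1-2\delta)\mathcal E(\tau,\log d)$. The theorem now follows from Lemma 4.1. ∎

## 5. Minimax Rate

We construct two priors on $H$ that give different total variances but nearly the same trajectory law. Their eigenvalue distributions differ by a measure that nearly attains equality in Lemma 4.3. Their eigenvectors are uniformly random.

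In Sections 5.1–5.4 we take $S=I$ and assume (A1)–(A5) and $d\ge\kappa^{10}$. Fix $0<\delta<1/10$ and set

$$
L=\log(d\kappa^2),\qquad \nu=\frac{(1+3\delta)L}{\pi},\qquad a=\frac{2T}{1-2\delta},\qquad m=a\mu,\qquad W=W_{\nu,m}.
$$

Then $\nu\asymp\log d$, and $\min W\le(1+3\delta)\mathcal E(\tau,L)$ by (2.1). Also set

$$
\varepsilon_1=e^{-(1-\delta)\pi\nu/2}\le(d\kappa^2)^{-(1+\delta)/2},\qquad \varepsilon_2=\varepsilon_1^{1/3}. \tag{5.1}
$$

In Sections 5.1 and 5.2 we suppose in addition that $2\pi\tau\le L$ and that $m/\nu$ converges to a limit $\rho$. Then $\rho\le\{(1-2\delta)(1+3\delta)\}^{-1}<1$. Statements hold for all large $n$, and constants may depend on $\delta$ and $\rho$.

### 5.1 The Two-Prior Construction

**Lemma 5.1 (Near-extremal transform).** *There are a constant $r\in(0,\delta/10)$ and, for each large $n$, an analytic function $\Psi$ on $\{\operatorname{Re}u>0\}$ with the following properties.*

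1. *There is a real signed measure $\Gamma$ on $[m,\infty)$ with $\|\Gamma\|\le1$ and $\Psi(\delta+u)=\int e^{-uh}\Gamma(dh)$ for $\operatorname{Re}u\ge0$.*
2. *For $k=1,2$, we have $|\Psi|\le\varepsilon_k$ at all complex points within distance $r$ of $[2\delta,k]$.*
3. *$\Psi\ge0$ on $(0,\infty)$, and $m^2\int_1^\infty u\Psi(u)\,du\ge c\,e^{-(1+\delta)\min W}$.*

*Proof.* Put $p=(\nu-m)/2$, $q=m/2$, $s=\max\{1,\sqrt{m\nu}\}$ and $b=s/m$. Define

$$
G(u)=\frac{\cosh(p\arccos(1/u))}{\cosh(p\pi/2)},\qquad \varphi(u)=\frac{(u/b)^2}{(1+u/b)^4},
$$

$$
K(u)=\begin{cases}e^{-qu},&\rho=0,\\[2pt] \frac12\int_{\mathbb R}e^{-qu\cosh t+iqt}\,dt,&\rho>0.\end{cases}
$$

In the second case, $K(u)$ is the Bessel function $K_{iq}(qu)$, and $q\to\infty$. We take

$$
\Psi=c_0s^{-2}(G\varphi K)^2
$$

with a small absolute constant $c_0\le1$.

The two boundary values of $\arccos(1/u)$ on $(0,1]$ differ only in sign. Since $\cosh$ is even, $G$ is analytic on the whole right half-plane. Using $|\cosh z|\le\cosh(\operatorname{Re}z)$, we get

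$$
|G(u)|\le\min\{1,\,2e^{-p\operatorname{Re}\arcsin(1/u)}\},\qquad
G(u)\ge\tfrac12e^{-p\arcsin(1/u)}\ \text{ for real }u\ge1. \tag{5.2}
$$

All three factors are real on $(0,\infty)$, so $\Psi\ge0$ there.

*Step 1: The representing measure.* Differentiation gives $|G'(u)|\le2p/|u|^2$ for $|u|\ge2$. Cauchy's estimate gives $|G'|\le1/\delta$ on the line $\operatorname{Re}u=\delta$. On that line, therefore,

$$
|u^2G'(u)|\le2p+4/\delta\le2\nu.
$$

Let $g(z)=(G\varphi)(\delta+bz)$. Then $|g(z)|\le|1+z|^{-2}$ for $\operatorname{Re}z\ge0$. Since $\nu/b\le s$,

$$
|g'(iy)|\le\frac{2\nu/b+6}{1+y^2}\le\frac{8s}{1+y^2}.
$$

By the Paley–Wiener theorem, $g$ is the Laplace transform of a real function $\lambda\in L^2(0,\infty)$. Plancherel's identity gives $\int(1+h^2)\lambda(h)^2dh\le Cs^2$. By Cauchy–Schwarz, $\|\lambda\|_1\le Cs$.

Next, $K(\delta+\cdot)$ is the Laplace transform of a real measure on $[q,\infty)$ with mass at most one. This is immediate when $\rho=0$. When $\rho>0$, the mass is at most $\int_0^\infty e^{-q\delta\cosh t}dt$, which tends to zero. Products of transforms correspond to convolutions of measures, so property 1 holds for small $c_0$.

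*Step 2: Smallness near the window.* Let $\beta=(1-\delta/2)\pi/2$. The function $\operatorname{Re}\arcsin(1/u)$ is continuous on the right half-plane. It equals $\pi/2$ on $(0,1]$ and is at least $\pi/6$ on $(0,2]$. For small $r$, it is therefore at least $\beta$ on the first neighborhood in property 2 and at least $\beta/3$ on the second.

If $\rho=0$, then $2p=(1-o(1))\nu$ and $|\varphi K|\le1$. Property 2 follows from (5.2).

If $\rho>0$, require also that $r\le\frac12\delta\cos\beta$, and move the contour defining $K$ to $\mathbb R+i\beta$. On both neighborhoods and for $0\le\beta'\le\beta$,

$$
\operatorname{Re}\{u\cosh(t+i\beta')\}\ge(\operatorname{Re}u\cos\beta-|\operatorname{Im}u|)\cosh t\ge\delta\cos\beta\cosh t .
$$

This justifies the shift and gives $|K(u)|\le e^{-q\beta}$ for large $q$. Since $2p+2q=\nu$, we obtain $|\Psi|\le4e^{-\nu\beta}$ and $|\Psi|\le4e^{-\nu\beta/3}$ on the two neighborhoods. Property 2 follows.

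*Step 3: Size beyond the window.* Let $u_*=\sqrt{\nu/m}$, and let $u\in[b,b+1/m]$. Then $1<u_*\le b\le u\le2b$, so $\varphi(u)\ge c$. Also $u-u_*\le2/m$, and $W'\le m$ on $[u_*,\infty)$. Hence $W(u)\le\min W+2$. We claim that

$$
K(u)\ge c\,s^{-1/2}\exp\{-q(\arcsin(1/u)+\sqrt{u^2-1})\}. \tag{5.3}
$$

For $\rho=0$, this follows from $u-\sqrt{u^2-1}\le1/u\le\arcsin(1/u)$.

For $\rho>0$, move the contour to $\mathbb R+i\arcsin(1/u)$. This gives

$$
K(u)=\tfrac12e^{-q(\arcsin(1/u)+\sqrt{u^2-1})}\int_{\mathbb R}e^{-q\sqrt{u^2-1}(\cosh t-1)-iq(\sinh t-t)}\,dt .
$$

In this case $u\to\rho^{-1/2}>1$ uniformly on our interval. Substitute $t=y/\sqrt q$. By dominated convergence, $\sqrt q$ times the integral tends to $\int e^{-\sqrt{1/\rho-1}\,y^2/2}dy>0$. Since $q\le s$, this proves (5.3).

By (5.2) and (5.3), $\Psi\ge cs^{-3}e^{-\min W}$ on $[b,b+1/m]$. Hence

$$
m^2\int_1^\infty u\Psi(u)\,du\ge cs^{-2}e^{-\min W}.
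$$

By (2.2), $s\le1+\min W$, and property 3 follows. ∎

**The priors.** Let $\Delta^\infty$ be the image of $e^{-\delta h}\Gamma(dh)$ under $h\mapsto h/a$. It is supported on $[\mu,\infty)$, and its Laplace transform is $v\mapsto\Psi(2\delta+v/a)$. Let $\Delta$ be its restriction to $[\mu,h_+]$, where $h_+=2\nu/(\delta a)$. By (A5), $h_+\le1$.

Write $\Delta=\Delta_+-\Delta_-$ for the Jordan decomposition, and define the probability measures

$$
\pi_1=\Delta_++(1-\|\Delta_+\|)\delta_\mu,\qquad \pi_0=\Delta_-+(1-\|\Delta_-\|)\delta_\mu .
$$

Let $N=\lfloor d/2\rfloor$. Under prior $j\in\{0,1\}$,

$$
H=U\operatorname{diag}(h_1,\dots,h_N,\mu,\dots,\mu)\,U^\top, \tag{5.4}
$$

where the $h_i$ are independent draws from $\pi_j$, and $U$ is an independent Haar orthogonal matrix.

### 5.2 Separation and Moment Matching

Put $f(v)=\int e^{-vh}\Delta(dh)$. For $\operatorname{Re}v\ge-ra$, truncation at $h_+$ changes the transform by at most $e^{-2\nu(\delta-r)/\delta}\le\varepsilon_1$. By Lemma 5.1,

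$$
|f(v)|\le2\varepsilon_k\quad\text{within distance }ra\text{ of }[0,2kT],\qquad k=1,2. \tag{5.5}
$$

Next, since $\Psi\ge0$ on the positive axis,

$$
\int\vartheta\,d\Delta^\infty=m^2\int_{2\delta}^\infty(u-2\delta)\Psi(u)\,du\ge\frac{m^2}2\int_1^\infty u\Psi(u)\,du .
$$

Truncation changes the left side by at most $\varepsilon_1$. Moreover, $\pi_1-\pi_0=\Delta-f(0)\delta_\mu$ and $|f(0)|\le2\varepsilon_1$. Using $(1+\delta)(1+3\delta)\le1+5\delta$, we conclude that

$$
D:=\int\vartheta\,d(\pi_1-\pi_0)\ge c\,e^{-(1+5\delta)\mathcal E(\tau,L)}-3d^{-1/2}. \tag{5.6}
$$

We now transfer (5.5) to the polynomials generated by SGD.

**Lemma 5.2 (Discrete moments).** *Let $k\in\{1,2\}$, and let*

$$
P(h)=\{T(h-\mu)\}^{i}\prod_{t<n}(1-\eta_th)^{l_t},
$$

*with integers $0\le i\le4$ and $0\le l_t\le2k$. Then $|\int P\,d\Delta|\le e^{o(\nu)}\varepsilon_k$, uniformly over such $P$.*

*Proof.* Put $v=\sum_tl_t\eta_t\in[0,2kT]$, and expand $P(h)e^{vh}=\sum_jP_jh^j$. Let $R=6\nu/(ra)$. For complex $w$, we have $|1-w|e^{\operatorname{Re}w}\le e^{|w|^2/2}$. On the circle $|h|=R$, this gives

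$$
|P(h)e^{vh}|\le(1+\tau+TR)^4e^{2QR^2}=e^{o(\nu)},
$$

because $\tau+TR=O(\nu)$ and $QR^2=O(\nu^2/T)=o(\nu)$. Thus $|P_j|\le e^{o(\nu)}R^{-j}$.

Let $M_j=\int h^je^{-vh}\Delta(dh)=(-1)^jf^{(j)}(v)$. For $j\le3\nu$, Cauchy's estimate and (5.5) give

$$
|M_j|\le2\varepsilon_k\,j!\,(ra)^{-j}\le2\varepsilon_k(R/2)^j .
$$

For $j>3\nu$, we use $|M_j|\le h_+^j\le(R/2)^j$. Therefore

$$
\Big|\int P\,d\Delta\Big|=\Big|\sum_jP_jM_j\Big|\le e^{o(\nu)}\big(4\varepsilon_k+2\cdot2^{-3\nu}\big).
$$

Since $2^{-3\nu}\le\varepsilon_1\le\varepsilon_k$, the lemma follows. ∎

### 5.3 Total Variation Between Trajectory Laws

The next lemma shows that, after a random rotation, it is enough to match two moments of the coordinate covariances. The bound has no explicit dependence on $n$, so it applies also when $n$ exceeds $d$.

We use three standard facts about the Hermite decomposition $\phi=\sum_j\phi_j$ under the standard Gaussian measure on $\mathbb R^n$ (Janson, 1997).

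- *Mehler's formula.* For standard Gaussian vectors $w,w'$ that are jointly Gaussian with cross-covariance $\varrho I$, we have $\mathbb E\phi(w)\phi(w')=\sum_j\varrho^j\|\phi_j\|_2^2$.
- *Hypercontractivity.* For $p\ge2$, $\|\phi_j\|_p\le(p-1)^{j/2}\|\phi_j\|_2$.
- *Tensor form.* We have $\phi_j=\langle B,\mathrm{He}_j\rangle$ for a symmetric tensor $B$ with $\|\phi_j\|_2^2=j!\|B\|_F^2$. The Hermite tensors $\mathrm{He}_j(w)$ are generated by $e^{\langle t,w\rangle-\|t\|^2/2}$.

**Lemma 5.3 (Random rotation).** *Let $M\ge1$. Let $\Pi_0,\Pi_1$ be distributions on symmetric $n\times n$ matrices $A$ that satisfy*

$$
I+A\succ0,\qquad \det(I+A)=1,\qquad \|A\|_F\le M,\qquad \operatorname{tr}A\le M .
$$

*Let $Y_j\in\mathbb R^{d\times n}$ have independent rows. The first $N=\lfloor d/2\rfloor$ rows have law $\int\mathcal N(0,I+A)\,\Pi_j(dA)$, and the others are standard Gaussian. Let $U$ be an independent Haar orthogonal matrix. There is an absolute constant $C$ such that, if $N\ge CM^3$,*

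$$
\operatorname{TV}(UY_0,UY_1)\le\sqrt N\,a_1+2a_2+\frac{CM^3}{\sqrt N},
\qquad a_k=\Big\|\int A^{\otimes k}\,d(\Pi_1-\Pi_0)\Big\|_F .
$$

*Proof.* After averaging over $U$, it suffices to bound $|\mathbb E\chi(Y_1)-\mathbb E\chi(Y_0)|$ for functions $0\le\chi\le1$ that are invariant under left multiplication by orthogonal matrices.

We change the laws of the first $N$ rows one at a time. Fix one such row, and condition on the other $N-1$. Let $g(w)$ be the average of $\chi$ over the standard rows when the selected row equals $w$. Then $0\le g\le1$, and $g$ is even.

*Step 1: Decay of the Hermite components.* Let $Y$ be a standard Gaussian matrix with $d'=d-N+1\ge N$ rows, standing for the selected row and the standard rows. By invariance,

$$
\langle g,\phi\rangle=\mathbb E[\chi\,\phi(Y^\top v)]\qquad\text{for every unit vector }v\in\mathbb R^{d'}.
$$

Average over a uniform $v$, and apply Cauchy–Schwarz and Mehler's formula. With $v'$ an independent copy of $v$,

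$$
\langle g,\phi\rangle^2\le\sum_j\mathbb E\langle v,v'\rangle^j\,\|\phi_j\|_2^2 .
$$

The odd moments of $\langle v,v'\rangle$ vanish. The even moments decrease, and

$$
\mathbb E\langle v,v'\rangle^{2k}=\frac{(2k-1)!!}{d'(d'+2)\cdots(d'+2k-2)}\le\Big(\frac kN\Big)^k .
$$

Taking $\phi=\sum_{j\ge2k}g_j$ gives, for $k\ge1$,

$$
\Big\|\sum_{j\ge2k}g_j\Big\|_2\le(k/N)^{k/2}. \tag{5.7}
$$

*Step 2: The remainder in $L^p$.* Let $p=2M+1$, $k_0=\lceil3p\rceil$ and $e=\sum_{j>2k_0}g_j$. For large $C$, the hypothesis $N\ge CM^3$ gives $2p\sqrt{k_0/N}\le1/2$. Hypercontractivity and (5.7) give

$$
\|g_{2k}\|_{2p}\le(2p\sqrt{k/N})^k .
$$

The right side is at most $2^{-k}$ for $1\le k\le k_0$. Since $|g|\le1$, we deduce that

$$
\|e\|_{2p}\le3,\qquad \sum_{k=3}^{k_0}\|g_{2k}\|_{2p}\le\Big(\frac{2p}{\sqrt N}\Big)^3\sum_{k\ge3}k^{3/2}2^{3-k}.
$$

Interpolation between $L^2$ and $L^{2p}$ gives

$$
\|e\|_p\le3\|e\|_2^{1/(p-1)}\le3(k_0/N)^{3/2}.
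$$

Together these bounds yield

$$
\|g-g_0-g_2-g_4\|_p\le CM^3N^{-3/2}. \tag{5.8}
$$

*Step 3: Change of measure.* Write $\mathbb E_A$ for expectation under $\mathcal N(0,I+A)$. Let $\ell_A$ be the density of this law relative to the standard Gaussian, and put $\epsilon=1/(2M)$. Since $\det(I+A)=1$ and $\epsilon\|A\|_{\mathrm{op}}\le1/2$,

$$
\|\ell_A\|_{1+\epsilon}^{1+\epsilon}=\det(I-\epsilon A)^{-1/2}\le\exp\{\tfrac12(\epsilon\operatorname{tr}A+\epsilon^2\|A\|_F^2)\}\le2 .
$$

The exponents $p$ and $1+\epsilon$ are conjugate. By Hölder's inequality and (5.8),

$$
\mathbb E_A|g-g_0-g_2-g_4|\le CM^3N^{-3/2}.
$$

*Step 4: The low-order terms.* The identity $\mathbb E_Ae^{\langle t,w\rangle-\|t\|^2/2}=e^{t^\top At/2}$ shows that

$$
\mathbb E_A\langle B,\mathrm{He}_{2k}\rangle=(2k-1)!!\,\langle B,A^{\otimes k}\rangle
$$

for symmetric $B$. As $(2k-1)!!\le\sqrt{(2k)!}$,

$$
\Big|\int\mathbb E_A[g_{2k}]\,d(\Pi_1-\Pi_0)\Big|\le a_k\|g_{2k}\|_2 .
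$$

By (5.7), one replacement changes the expectation of $\chi$ by at most $a_1/\sqrt N+2a_2/N+CM^3N^{-3/2}$. Summing over the $N$ replacements proves the lemma. ∎

### 5.4 The Lower Bound

**Theorem 5.4 (Minimax lower bound).** *Assume (A1)–(A5) and $d\ge\kappa^{10}$. For every $0<\delta<1/10$ there is $c>0$ such that, for all large $n$,*

$$
\mathcal R\ge c\,e^{-(1+5\delta)\mathcal E(\tau,\log(d\kappa^2))}-2d^{-1/2}, \tag{5.9}
$$

$$
\mathcal R\ge\frac1{8(1+\tau)\sqrt{d\kappa}}. \tag{5.10}
$$

*Both bounds hold even when $S=I$ is known.*

*Proof.* If $2\pi\tau>L$, then $\mathcal E(\tau,L)=L/2$ and (5.9) is trivial. Among the remaining indices, every subsequence has a further subsequence on which $m/\nu$ converges. It suffices to prove (5.9) along each of these, so we may use the priors (5.4).

*Step 1: Whitening.* The trajectory is in one-to-one correspondence with the vectors

$$
w_t=\frac{x_t-x_{t+1}}{\eta_t}-\mu x_t=\zeta_t+(H-\mu I)x_t,\qquad 0\le t<n .
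$$

Along an eigenvector with eigenvalue $h$, the scalar sequence $(w_t)$ is obtained by applying $I+B_h$ to the noise sequence. Here $B_h$ is strictly lower triangular, with

$$
B_h(t,j)=-(h-\mu)\,\eta_j\,\Phi_{j+1,t}(h),\qquad j<t .
$$

The covariance of the sequence is $I+A_h$, where $A_h=B_h+B_h^\top+B_hB_h^\top$, and it has determinant one. Under prior $j$, the matrix $(w_0,\dots,w_{n-1})$ therefore has the law of $UY_j$ in Lemma 5.3, with $\Pi_j$ the law of $A_h$ for $h\sim\pi_j$.

We have $\|B_h\|_F^2\le h_+^2nQ=O(\kappa\nu^2)$ and $\operatorname{tr}A_h=\|B_h\|_F^2$. So we may take $M=O(\kappa\nu^2)$. Since $d\ge\kappa^{10}$, it follows that $M^3/\sqrt N\to0$.

*Step 2: Bounding the total variation.* Let $\bar B(t,j)=(\eta_j/T)\mathbf 1\{j<t\}$ and $\bar A=\bar B+\bar B^\top+\bar B\bar B^\top$. Then $\|\bar B\|_F^2\le\kappa$ and $\|\bar A\|_F\le3\kappa$.

For $k=1,2$, each entry of $A_h^{\otimes k}$ is a linear combination of the polynomials in Lemma 5.2. The absolute values of the coefficients sum to at most the corresponding entry of $\bar A^{\otimes k}$. The atom at $\mu$ contributes nothing, because $A_\mu=0$. Hence

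$$
a_k\le(3\kappa)^ke^{o(\nu)}\varepsilon_k.
$$

By (5.1),

$$
\sqrt N\,a_1\le3e^{o(\nu)}(d\kappa^2)^{-\delta/2},\qquad
a_2\le9e^{o(\nu)}\Big(\frac{\kappa^{10}}d\Big)^{1/6}(d\kappa^2)^{-\delta/6}.
$$

Both bounds tend to zero. By Lemma 5.3, so does the total variation distance $\operatorname{TV}$ between the two trajectory laws.

*Step 3: From testing to estimation.* Let $\theta_j$ be the mean of $\theta$ under prior $j$. Then $\theta_1-\theta_0=ND/d$. Since the $h_i$ are independent and $0\le\vartheta\le1$, we have $\mathbb E_j|\theta-\theta_j|\le d^{-1/2}$. For any estimator $\tilde\theta$,

$$
\frac12\sum_{j=0}^1\mathbb E_j|\tilde\theta-\theta|
\ge\frac12\sum_{j=0}^1\mathbb E_j|\tilde\theta-\theta_j|-d^{-1/2}
\ge\frac{N|D|}{2d}(1-\operatorname{TV})-d^{-1/2}.
$$

For large $n$, the right side is at least $D/5-d^{-1/2}$. Now (5.6) gives (5.9).

*Step 4: The two-point bound.* We use the argument of Ni and Huo (2026). Compare $H=\mu I$ with $H=(1+\beta)\mu I$, where $\beta=\{(1+\tau)\sqrt{d\kappa}\}^{-1}$. Both satisfy (A1) for large $n$. By the chain rule, the Kullback–Leibler divergence between the trajectory laws is

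$$
\tfrac12\beta^2\mu^2\sum_{t<n}\mathbb E\|x_t\|^2\le\tfrac12\beta^2\mu^2ndQ=\tfrac12\beta^2\tau^2d\kappa\le\tfrac12 .
$$

Pinsker's inequality gives $\operatorname{TV}\le1/2$. The two values of $\theta$ differ by $1-(1+\beta)^{-2}\ge\beta/2$. As in Step 3, $\mathcal R\ge\beta/8$. ∎

### 5.5 The Minimax Exponent

**Theorem 5.5 (Threshold and exponent).** *Assume (A1)–(A5) and $d\ge\kappa^{10}$.*

1. *$\mathcal R\to0$ if and only if $\tau\log d\to\infty$.*
2. *If $\tau\log d\to\infty$, then*
$$
1-o(1)\le\frac{\log(1/\mathcal R)}{\mathcal E(\tau,\log d)}\le1+\frac{4\log\kappa}{\log d}+o(1).
$$

*In particular, (1.2) holds whenever $\tau\log d\to\infty$ and $\log\kappa=o(\log d)$.*

*Proof.* Write $\mathcal E=\mathcal E(\tau,\log d)$, $\mathcal E'=\mathcal E(\tau,\log(d\kappa^2))$ and $\xi=\log\kappa/\log d\le1/10$. Monotonicity and homogeneity give $\mathcal E\le\mathcal E'\le(1+2\xi)\mathcal E$. By (2.2) and (A5), $\mathcal E\asymp\sqrt{\tau\log d}$ and $\tau=O(\mathcal E)$.

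If $\tau\log d$ is bounded along a subsequence, then so is $\mathcal E'$. By (5.9), $\mathcal R$ stays away from zero along that subsequence.

Suppose now that $\tau\log d\to\infty$. We have $\tau^2d^{-1/2}=O(\mathcal E^2e^{-\mathcal E})$. Theorem 4.4, with $\delta$ arbitrarily small, gives the left inequality in part 2. This also completes part 1.

For the right inequality, fix $0<\delta<1/10$. At indices where $(1+6\delta)\mathcal E'\le\frac12\log d$, the last term in (5.9) is negligible, and

$$
\log(1/\mathcal R)\le(1+5\delta+o(1))\mathcal E'.
$$

At the other indices, (5.10) gives

$$
\log(1/\mathcal R)\le\tfrac12(1+\xi+o(1))\log d\le(1+\xi+o(1))(1+6\delta)\mathcal E'.
$$

Finally, $(1+\xi)(1+2\xi)\le1+4\xi$, and $\delta$ is arbitrary. ∎

**Remark 5.6 (Step-size schedules).** For constant steps, $\kappa=1$. The exponent is then exact under (A5), however slowly $d$ grows.

For the polynomial schedule, Theorem 5.5 applies once $d\ge Cn^{10(2\alpha-1)}$. This requirement becomes an arbitrarily small power of $n$ as $\alpha\to1/2^+$. The exponent is exact when $\log d/\log n\to\infty$. For polynomial $d$, we do not identify its constant. When $\tau=o(\log d)$, only the first case in the proof occurs, and the two bounds on $\log(1/\mathcal R)$ differ asymptotically by a factor of at most $\sqrt{1+2\xi}<1.1$.

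### 5.6 Extension to an Unknown Minimizer

The lower bounds remain valid for any larger model class. The next result shows that the consistency threshold does not rely on starting at the optimum.

**Proposition 5.7 (Cold start).** *Consider the polynomial schedule under (A1)–(A3) and (A5), with $\tau\le\frac12\log d$. Let $x^*$ be unknown, with $\|x_0-x^*\|^2\le d$. There is an estimator $\tilde\theta$ such that, for all large $n$,*

$$
\sup_{H,S,x^*}\mathbb E|\tilde\theta-\theta|\le C\Big(e^{-\frac13\sqrt{\tau\log d}}+\mu\Big),
$$

*where $C$ depends only on $\eta_0$ and $\alpha$. The bound tends to zero if $\tau\log d\to\infty$.*

*Proof.* *Step 1: Statistics.* Put $z=x_0-x^*$ and

$$
\tilde Z_t=\frac{\langle x_1-x_0,\,x_t-x_1\rangle}{d\eta_0^2},\qquad1\le t\le n .
$$

We have $x_1-x_0=-\eta_0(Hz+\zeta_0)$ and $\mathbb E[x_t-x_1\mid x_1]=(\Phi_{1,t}(H)-I)(x_1-x^*)$. Hence

$$
\mathbb E\tilde Z_t=\int(\Phi_{1,t}-1)\,d\tilde\Lambda,\qquad
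\tilde\Lambda=\Lambda-\frac1{d\eta_0}\sum_ih_i(1-\eta_0h_i)\langle e_i,z\rangle^2\delta_{h_i}.
$$

Here $\|\tilde\Lambda\|\le1+1/\eta_0$ and $|\int\vartheta\,d\tilde\Lambda-\theta|\le\mu/\eta_0$. The two vectors in $\tilde Z_t$ are jointly Gaussian. Their means have norm at most $\sqrt d$, and their covariances are at most $QI$. Thus $\operatorname{Var}\tilde Z_t\le C/d$.

Choose weights as in (3.2), with $\Phi_{1,t}-1$ in place of $\gamma_j/Q$, and let $\tilde\theta=\sum_tc_t\tilde Z_t$. The proof of Lemma 4.1 bounds the risk by $\mu/\eta_0+C\sup\int\vartheta\,d\Delta$. The supremum is now over measures on $[\mu,1]$ with

$$
\|\Delta\|\le1,\qquad\Big|\int(\Phi_{1,t}-1)\,d\Delta\Big|\le d^{-1/2}\quad\text{for all }t.
$$

*Step 2: The observed window.* Use exponential clocks as in Lemma 4.2, now with means $\eta_1,\dots,\eta_{n-1}$ and last jump time $J$. The differential equation for $\sum_jp_j(v)\Phi_{1,j+1}(h)$ has initial value one and no term $k$. Solving it, and using $\sum_jp_j(v)=1-\mathbb P(J\le v)$, gives

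$$
\Big|e^{-vh}-1-\sum_jp_j(v)\{\Phi_{1,j+1}(h)-1\}\Big|\le\mathbb P(J\le v).
$$

For $v\le T/2$, this probability is at most $\exp\{-(T/2-\eta_0)^2/(2Q)\}\le d^{-1/2}$. Hence $f(u)=\int e^{-uTh/2}\Delta(dh)$ satisfies $|f-f(0)|\le2d^{-1/2}$ on $[0,1]$.

*Step 3: Extrapolation.* In this step, let $\nu=(\log d)/\pi$, $m=\tau/2$, $s=\sqrt{m\nu}$ and $u_*=\sqrt{\nu/m}\ge1$. Apply Lemma 4.3 to $(f-f(0))/2$, which is the transform of a measure on $[0,\infty)$. It gives

$$
|f-f(0)|\le2e^{-\nu/u_*}=2e^{-s}\qquad\text{on }[0,u_*].
$$

We also have $|f(u)|\le e^{-mu}$ for all $u\ge0$, so $|f(u_*)|\le e^{-s}$. It follows that $|f|\le5e^{-s}$ on $[0,u_*]$, and

$$
\Big|\int\vartheta\,d\Delta\Big|\le m^2\int_0^\infty u|f(u)|\,du\le\big(\tfrac52s^2+s+1\big)e^{-s}.
$$

Since $s=\sqrt{\tau\log d/(2\pi)}$ and $\sqrt{2\pi}<3$, the proposition follows. ∎

## 6. Related Work

**Covariance estimation from the SGD trajectory.** Chen et al. (2020) and Zhu et al. (2023) developed batch-means estimators, and Wei et al. (2026) reduced their bias. The closest work is Ni and Huo (2026), from which we take the model and the divergence calculation behind (5.10). Belomestny et al. (2026) adapted that lower bound to one dimension and combined it with lower bounds for Gaussian approximation. The rates in these papers describe trajectories that span many mixing times.

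**Learning dynamics from one path.** Hsu et al. (2019) study how long a path must be to estimate the spectral gap of a reversible chain. Vu et al. (2025) use moment methods to recover a symmetric linear system entrywise from a short trajectory. Our target depends on the inverse of the drift and is dominated by its slowest modes.

**Polynomial approximation and moment matching.** Lower bounds from moment-matched priors go back to Lepski et al. (1999); see also Cai and Low (2011). Our logarithmic gain parallels the one for support-size estimation (Valiant and Valiant, 2011). In that problem, Wu and Yang (2019) found a risk of the same stretched-exponential form, up to constants in the exponent. Lemma 4.1 is an instance of the duality of Donoho and Liu (1991). Polyanskiy and Wu (2019) combine such duality with complex analysis, and Section 4 follows their general strategy. Kong and Valiant (2017) estimate spectral moments from fewer independent samples than dimensions.

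**Analytic and probabilistic tools.** Lemma 4.3 is a weighted form of the two-constants theorem. For $m=0$, its arcsine exponent appears in the work of Brown and Grabovsky (2024) on completely monotone functions. The exponential clocks are a form of uniformization, and Even et al. (2021) use a related device in optimization. Step 2 of Lemma 4.2 is in the spirit of the Eneström–Kakeya theorem. Lemma 5.3 combines Lindeberg replacement with a spherical correlation bound of the kind used for the Kac walk (Carlen et al., 2003). In Proposition 5.7, the first noise vector plays the role of the random probe of Hutchinson (1989).

## 7. Discussion

### 7.1 Why Mixing Is Not Required

By the identity behind (4.5), $\theta$ is an integral of a Laplace transform over all positive times. The trajectory reveals that transform only up to time $2T$. Truncating the integral there leaves a worst-case bias of $(1+2\tau)e^{-2\tau}$, which is small only after many mixing times.

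Averaging over $d$ directions, however, gives the observed part to accuracy $d^{-1/2}$. This permits extrapolation to times of order $T\log d$. Consistency begins when that extended horizon exceeds $1/\mu$. Theorem 5.4 shows that no other feature of the trajectory extends the horizon further.

### 7.2 Implications for Pilot Runs

Suppose that $\log\kappa=o(\log d)$, and that the target accuracy $\epsilon$ satisfies $1\ll\log(1/\epsilon)\ll\log d$. Inverting (1.2) shows that the necessary and sufficient trajectory length is

$$
\tau=(1+o(1))\,\frac\pi8\cdot\frac{\log^2(1/\epsilon)}{\log d}.
$$

When $\tau$ is small, the central limit approximation for $\bar x_n$ is not yet accurate. The estimate then forecasts the error constant of a longer run, and it is not an error bar for the current average.

Our loss is additive on the scale $d/\mu^2$. It gives a relative guarantee when $\theta$ is large compared with $\mathcal R$. This holds, for instance, when $S=I$ and a fixed fraction of the eigenvalues are of order $\mu$.

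## 8. Conclusion

In high dimension, the total variance of averaged SGD can be estimated from a trajectory shorter than the mixing time by a factor of order $\log d$, and from no shorter one. When $\log\kappa=o(\log d)$, the minimax exponent above this threshold is the semicircle integral (1.1), and a quadratic statistic attains it.

Three questions are left open.

1. **The remaining constant.** For $\alpha>1/2$ and polynomial $d$, the upper bound involves $\log d$ and the lower bound involves $\log(d\kappa^2)$. We do not know which is sharp.
2. **Other dimensions.** The lower bound does not cover $d<\kappa^{10}$ or $\log d\gtrsim T$.
3. **Non-quadratic objectives.** The lower bound carries over to every class that contains our model. The estimators rely on linear dynamics, and their tolerance to nonlinearity is unknown.

## References

- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
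- Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* 56.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Carlen, E. A., Carvalho, M. C. and Loss, M. (2003). Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.* 191.
- Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.
- Even, M., Berthier, R., Bach, F., Flammarion, N., Gaillard, P., Hendrikx, H., Massoulié, L. and Taylor, A. (2021). Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS* 34.
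- Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesvári, C. and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* 29.
- Hutchinson, M. F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 18.
- Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: Improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
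- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins–Monro process. Technical Report 781, Cornell University.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC.*
- Vu, M., Lokhov, A. Y. and Vuffray, M. (2025). Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337.
- Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
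- Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118.
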